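# Minimax Rates for Marginals in Natural Gaussian Graphical Regression with Uniform Binary Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In natural Gaussian graphical regression, the precision matrix of $p$ responses and its product with the mean are affine in $q$ covariates. Liu and Yu (2024) estimate a nodewise regression of bounded sparsity from $n$ samples with squared error of order $\log(pq)/n$. We ask how far this guarantee can extend to the mean of one response and the covariance of two. We assume uniform binary covariates, precision eigenvalues in $[1,\kappa]$, and a natural mean parameter of norm at most one, but no sparsity. For $1<\kappa<7+4\sqrt3$, $n\le q\le e^n$ and $p\ge n^4$, the minimax squared error has exact order
$$n^{-1/4}+(\log q/n)^{1/2}.$$
The upper bound holds for every $p$ and uses only the two responses, through a computationally inefficient estimator. The lower bound holds even when all responses are observed and the two of interest have sparse nodewise regressions. The constant $7+4\sqrt3$ is sharp: above it, the exponent $1/2$ is unattainable. For large $\kappa$ and $q$ polynomial in $n$, the minimax error is $n^{-\Theta(1/\sqrt\kappa)}$.

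## 1 Introduction

A Gaussian graphical model encodes conditional independence in the zeros of a precision matrix. In expression quantitative trait locus (eQTL) studies, genetic variants may change both the mean expression of genes and the network among them. With responses $X\in\mathbb R^p$ and covariates $U\in\mathbb R^q$, one therefore considers
$$X\mid U=u\sim N(\mu(u),\Sigma(u)),\qquad \Sigma(u)^{-1}=\Omega(u)=B_0+\sum_{h=1}^qB_hu_h. \tag{1}$$
The $B_h$ are symmetric and have zero diagonal for $h\ge1$. Zhang and Li (2023) complete the model with $\mu(u)=\Gamma u$. Liu and Yu (2024) use the natural specification, which up to a fixed rescaling of rows is
$$\Omega(u)\mu(u)=\Gamma u. \tag{2}$$
Under (2), regressing one response on the covariates, the other responses and their interactions is a convex problem. Their Theorem 1 bounds the error in its coefficients and requires sparsity only at the node being regressed.

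Two questions lie beyond that theorem. First, Liu and Yu also predict a subject's mean expression, and they note that their theory does not cover the prediction error. Second, their application models 73 genes from one pathway, while the other genes are left out. Both questions concern marginals of (1) and (2), which are rational functions of $u$ that depend on the entire network.

Hidden variables in graphical models are usually handled through sparse and low-rank structure (Chandrasekaran et al., 2012). Frot et al. (2019) add covariates to this approach but keep the precision matrix constant. A recent preprint (arXiv:2612.45952) studies a covariate-dependent graph among latent factors. For an arbitrarily large network, the closest applicable results concern learning bounded polynomials on the Boolean cube (Eskenazis and Ivanisvili, 2022; Eskenazis et al., 2023; Arunachalam et al., 2024). In our problem they give a rate slower than every power of $n$.

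In this work, we take uniform binary covariates and bound both $\Gamma u$ and the spectrum of $\Omega(u)$. We show that marginals are then estimable at a polynomial rate that does not depend on $p$. For large $p$ and $q$, we determine this rate up to constants below condition number $7+4\sqrt3$, and show that its dependence on $q$ changes above that value. Section 2 describes the marginals and Section 3 the estimator. Section 4 states the results, and Section 5 constructs the networks behind the lower bounds. The proofs are in Section S1.

## 2 Marginals of Covariate-adjusted Graphical Models

Let $O=\{1,2\}$. Given $U=u$, the pair $X_O$ is Gaussian with precision matrix
$$\Psi(u)=\Sigma_{O,O}(u)^{-1}=\Omega_{O,O}-\Omega_{O,-O}\,\Omega_{-O,-O}^{-1}\,\Omega_{-O,O}.$$
Throughout, the target $f$ is any one of the three functions
$$\mu_1(u),\qquad \Sigma_{12}(u),\qquad \Psi_{12}(u). \tag{3}$$
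These are the mean expression of a gene, the co-expression of two genes, and their edge weight when the other genes are omitted. Every result holds for each of the three.

### 2.1 Polynomial Expansion

Suppose that $I\preceq\Omega(u)\preceq\kappa I$ with $\kappa>1$, and put
$$\bar\kappa=\frac{\kappa+1}2,\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=\frac r{1+r^2}=\frac{\kappa-1}{2(\kappa+1)}.$$
Then $\Omega(u)=\bar\kappa(I-2\tau A(u))$, where $A(u)$ is symmetric, affine in $u$, and has norm at most one. Let $P_k$ be the Chebyshev polynomials of the second kind. Their generating function gives
$$\Sigma(u)=\frac{1+r^2}{\bar\kappa}\sum_{k\ge0}r^kP_k(A(u)),\qquad \|P_k(A(u))\|_{\rm op}\le k+1. \tag{4}$$
Approximating an inverse in this way is classical (Demko et al., 1984). It shows that interactions among $k$ covariates are damped by about $r^k$. The critical value will be $r=1/\sqrt3$, which corresponds to
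$$\kappa_*=7+4\sqrt3\approx13.93.$$

## 3 Estimation

Write $\|f\|^2=\mathbb Ef(U)^2$. For a class $\mathcal P$ of models and $n$ independent subjects, the minimax risk is
$$\inf_{\hat f}\ \sup_{\mathcal P}\ \mathbb E\|\hat f-f\|^2.$$
We denote it by $\mathcal R_{\rm pair}$ when only $(U,X_O)$ is observed, and by $\mathcal R_{\rm all}$ when $(U,X)$ is observed. Clearly $\mathcal R_{\rm all}\le\mathcal R_{\rm pair}$.

Our estimator does not try to recover the network. The conditional law of $X_O$ is determined by the five functions $\mu_1,\mu_2,\Sigma_{11},\Sigma_{12},\Sigma_{22}$. Take a smallest set of models in $\mathcal P$ that approximates these functions to within $\epsilon$, for every model in $\mathcal P$. Select one of them by the Hellinger tests of Birgé (2006), and report its target function. The main task is to bound the size of this set.

## 4 Theoretical Properties

Constants in $\lesssim$ and $\asymp$ depend only on $\kappa$ and, where present, on the exponent $\vartheta$. Lower bounds are asserted for all sufficiently large $n$. We take $p,q\ge2$, and let $\mathcal P$ consist of all models (1), (2) that satisfy the next three assumptions.

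**Assumption 1.** *$U$ is uniform on $\{-1,1\}^q$.*

**Assumption 2.** *$I\preceq\Omega(u)\preceq\kappa I$ for all $u\in\{-1,1\}^q$.*

**Assumption 3.** *$\|\Gamma u\|_2\le1$ for all $u\in\{-1,1\}^q$.*

Assumption 3 bounds the total direct effect on the mean. A bound on $\|\Gamma\|_{\rm op}$ would not suffice, since $\mu_1$ could then be an arbitrary dense linear function of unit norm.

These conditions imply Assumptions 1–3 of Liu and Yu (2024) at every node $j$. Only their condition on the Gram matrix needs checking. For a vector $\nu$ and a matrix $\Delta$, let $s^2=\mathbb E\{U^\top\nu+X_{-j}^\top\Delta(1,U^\top)^\top\}^2$. Conditioning on $U$ and using $\|\mu(u)\|_2\le1$ gives
$$\|\Delta\|_F^2\le\kappa s^2,\qquad \|\nu\|_2\le s+\|\Delta\|_F,\qquad s^2\le(\|\nu\|_2+\|\Delta\|_F)^2+\|\Delta\|_F^2.$$
Hence the eigenvalues of the Gram matrix lie in $[1/(5\kappa),3]$.

The last assumption is used only for lower bounds.

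**Assumption 4.** *$n\le q\le e^n$ and $p\ge n^4$.*

**Theorem 1.** *Let $1<\kappa<\kappa_*$. Under Assumptions 1–4,*
$$\mathcal R_{\rm all}\asymp\mathcal R_{\rm pair}\asymp n^{-1/4}+\Big(\frac{\log q}n\Big)^{1/2}.$$
*The upper bound does not need Assumption 4, and the lower bound holds for every $\kappa>1$.*

For larger condition numbers, define
$$\vartheta_\kappa=\frac{\log3}{2\log(1/r)}.$$
This equals $1$ at $\kappa_*$ and is asymptotic to $(\log 3)\sqrt\kappa/4$ as $\kappa\to\infty$.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) If $\kappa\ge\kappa_*$, then for every $\vartheta>\vartheta_\kappa$,*
$$\mathcal R_{\rm pair}\lesssim n^{-1/(1+3\vartheta)}+\Big(\frac{\log q}n\Big)^{1/(1+\vartheta)}.$$

*(b) If $\kappa>\kappa_*$, there is $\vartheta>\max(1,\,0.63\,\vartheta_\kappa)$, depending only on $\kappa$, such that under Assumption 4,*
$$\mathcal R_{\rm all}\gtrsim\Big(\frac{\log q}n\Big)^{1/(1+\vartheta)}.$$

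Thus $\kappa_*$ cannot be increased in Theorem 1. For every $\kappa>\kappa_*$, that rate fails by a power of $n$ when $\log q\asymp n^a$ with $1/2\le a<1$.

**Corollary 1.** *Under Assumptions 1–4, if $\kappa>\kappa_*$ and $q$ is bounded by a fixed power of $n$, then for large $n$,*
$$n^{-7/\sqrt\kappa}\lesssim\mathcal R_{\rm all}\le\mathcal R_{\rm pair}\lesssim n^{-0.9/\sqrt\kappa}.$$

In the networks that prove these lower bounds, $\Gamma$ has one nonzero entry, and the nodewise regressions of $X_1$ and $X_2$ have at most two nonzero coefficients. Other nodes have dense regressions. If those nodes are unobserved, a polynomial loss occurs even when the whole network is sparse.

**Theorem 3.** *Let $\kappa>1$, $n\le q\le e^n$ and $p\ge n$. Restrict $\mathcal P$ to models in which $\Gamma$ has one nonzero entry and every row of $[B_0,\dots,B_q]$ has at most eight nonzero entries besides the diagonal entry of $B_0$. Then*
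$$\mathcal R_{\rm pair}\gtrsim\Big(\frac{\log q}n\Big)^{1/(1+\vartheta)},\qquad\vartheta=\frac{\log2}{4\log(1/r)}.$$

The upper bounds rest on an entropy estimate. Consider a square real matrix function $M(u)=M_0+\sum_hM_hu_h$, of any size and not necessarily symmetric. Call it *$(K,\varrho)$-regular* if the following hold on $\{-1,1\}^q$:

1. $M(u)$ and $M(u)^{-1}$ have operator norm at most $K$.
2. For each $k\ge0$, some matrix polynomial in $u$ of degree at most $k$ is uniformly within $K\varrho^k$ of $M(u)^{-1}$ in operator norm.

Let $\mathcal F(K,\varrho)$ consist of the functions $a^\top M(u)^{-1}b(u)$ with $M$ such a matrix function, $\|a\|_2\le1$, and $b$ affine with $\max_u\|b(u)\|_2\le1$.

**Proposition 1.** *Under Assumption 1, if $\varrho<1/\sqrt3$, the covering numbers in $\|\cdot\|$ satisfy*
$$\log\mathcal N(\mathcal F(K,\varrho),\epsilon)\le C(K,\varrho)\,(\epsilon^{-6}+\epsilon^{-2}\log q),\qquad0<\epsilon\le1.$$

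We now compare with earlier results. For a node of bounded sparsity, Theorem 1 of Liu and Yu (2024) gives coefficient error $O(\log(pq)/n)$. Our Theorems 1 and 2 show that under the same hypotheses no method extends this rate to the mean of that node. In the model of Zhang and Li (2023), by contrast, the mean of a node with a sparse row of $\Gamma$ is an ordinary sparse linear regression. Our lower bounds for $\Sigma_{12}$ and $\Psi_{12}$ also hold with $\Gamma=0$, so those apply to both models.

For upper bounds, Eskenazis and Ivanisvili (2022) learn a bounded polynomial of degree $k$ to $L_2$ error $\epsilon$ with a sample bound containing the factor $\epsilon^{-2k}\log q$. Improved Bohnenblust–Hille constants (Arunachalam et al., 2024; Ivanisvili, 2026; Slote et al., 2026) leave the exponent of $1/\epsilon$ proportional to $k$. Truncating (4) takes $k\asymp\log(1/\epsilon)$, so this route gives error $\exp\{-c\sqrt{\log(n/\log q)}\}$. Proposition 1 uses the matrix structure to obtain a fixed power of $\epsilon$.

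## 5 Least Favorable Networks

### 5.1 Layered Networks

Arrange the responses in layers
$$\{1\},\ \{3\},\ H_0,\ H_1,\ \dots,\ H_L,\ \{4\},\ \{2\},\qquad L\ge1.$$
Call nodes 1–4 *visible* and the nodes of $H=\bigcup_lH_l$ *hidden*. Set $\Gamma u=u_qe_2$ and $\Omega(u)=\bar\kappa(I-W(u))$, where the symmetric matrix $W$ joins only consecutive layers:
$$W_{13}=W_{24}=t,\quad W_{H_0,3}=t\xi(u),\quad W_{H_L,4}=t\zeta(u),\quad W_{H_l,H_{l-1}}=V_l(u).$$
Here $0<t\le\min(\tau,1/8)$ is a small constant, $\xi$ and $\zeta$ are affine unit vectors, and the $V_l$ are affine with $\|V_l(u)\|_{\rm op}\le\tau$. Then $\|W(u)\|_{\rm op}\le2\tau$, so Assumptions 2 and 3 hold. Isolated nodes may be added to increase $p$.

Let $G=(I-W_{H,H})^{-1}$, which has norm at most $\bar\kappa$. Viewing $\xi$ and $\zeta$ as vectors indexed by $H$, define
$$g=\begin{pmatrix}g_1&g_0\\g_0&g_2\end{pmatrix},\qquad g_0=\zeta^\top G\xi,\quad g_1=\xi^\top G\xi,\quad g_2=\zeta^\top G\zeta.$$
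The visible nodes have natural mean parameter $u_qe_2$ and precision matrix
$$\bar\kappa\begin{pmatrix}I&-tI\\-tI&I-t^2g\end{pmatrix}. \tag{5}$$
Block inversion gives
$$\Psi_{12}=-\frac{\bar\kappa t^4g_0}{\det(I-t^2g)},\qquad\Sigma_{12}=\frac{t^4g_0}{\bar\kappa\det((1-t^2)I-t^2g)},\qquad\mu_1=u_q\Sigma_{12}. \tag{6}$$

### 5.2 Three-way Interactions

The first family gives the term $n^{-1/4}$. Let $x,y,z\in\{-1,1\}^m$ be disjoint blocks of covariates that do not contain $u_q$. Take $L=1$, $|H_0|=|H_1|=m$, and
$$\xi=\frac x{\sqrt m},\qquad\zeta=\frac z{\sqrt m},\qquad V_1=\frac t{8m}\sum_{h=1}^my_h\alpha_h, \tag{7}$$
where $\alpha_1,\dots,\alpha_m$ are $m\times m$ sign matrices. Call the array $\alpha$ *admissible* if $\|V_1\|_{\rm op}\le t$ for all $y$.

Most arrays are admissible, by the usual Kahane–Salem–Zygmund argument. For fixed $y$, fixed unit vectors $v,w$ and uniformly random $\alpha$, Hoeffding's inequality gives $\mathbb P(\sum_hy_hv^\top\alpha_hw>4m)\le e^{-8m}$. Take a union bound over $y$ and over two $1/4$-nets of the sphere, each of size at most $9^m$. The inadmissible fraction is at most $162^me^{-8m}<1/8$.

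### 5.3 Selectors

In the second family, a few covariates decide which of many others are active. A *selector* of length $k\ge0$ and width $d\ge2$ is a function
$$\phi(x)=R_k(x)\cdots R_1(x)\,v,\qquad x\in\{-1,1\}^m,$$
where $v\in\mathbb R^d$ is a unit vector and each $R_l$ is affine in $x$ and orthogonal at every $x$. We require that all coordinates have the same fourth moment $\mathbb E\phi_a^4=Q/d$, and that $\lambda=r^{4k}Q<1$. The *index* of the selector is
$$\vartheta=\frac{\log d}{\log(1/\lambda)}.$$

Let $\Phi$ be the tensor product of $T$ copies of $\phi$ on disjoint covariates, and let $D=d^T$. Applying the factors one at a time, we can write $\Phi=R_{kT}\cdots R_1v^{\otimes T}$ with affine orthogonal $D\times D$ matrices $R_l$. Given distinct indices $\sigma(1),\dots,\sigma(D)$ of further covariates, take $L=2kT+1$, $\xi=\zeta=v^{\otimes T}$, and
$$(V_1,\dots,V_L)=\tau\big(R_1,\dots,R_{kT},\ \operatorname{diag}(u_{\sigma(a)})_{a\le D},\ R_{kT}^\top,\dots,R_1^\top\big).$$
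This is a version of the clock construction that encodes a circuit in a matrix inverse (Harrow et al., 2009).

Conjugate $W_{H,H}$ by the block diagonal matrix whose $l$-th block is $\tau^{-l}V_l\cdots V_1$. The result is $\tau\Pi\otimes I$, where $\Pi$ is the adjacency matrix of the path on $\{0,\dots,L\}$. Hence $g_1$ and $g_2$ are constants that do not depend on $\sigma$, and
$$g_0=\gamma_L\sum_{a=1}^D\Phi_a^2\,u_{\sigma(a)},\qquad\gamma_L=\frac{\tau^L}{\det(I-\tau\Pi)}=r^L\frac{1-r^4}{1-r^{2L+4}}\asymp r^L. \tag{8}$$

We use three selectors.

*Constant selector.* Take $k=0$, $d=2$ and $v=(1,1)^\top/\sqrt2$. Then $Q=1/2$ and the index is $1$.

*Switch selector.* Take $k=m=1$, $d=2$, $v=(1,0)^\top$ and
$$R_1(x)=\frac12\begin{pmatrix}1+x&1-x\\1-x&1+x\end{pmatrix}.$$
Then $Q=1$ and the index is $\log2/(4\log(1/r))$. In this case the sums in (8) are the decision trees used by Eskenazis et al. (2023).

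*Krawtchouk selector.* Take $1\le k\le m$ and $d=2^m$, with basis vectors $e_S$ for $S\subset[m]$. Write $x^S=\prod_{i\in S}x_i$ and let $v=\binom mk^{-1/2}\sum_{|S|=k}e_S$. For $|S|=k$, let $R_l$ multiply $e_S$ by $x_i$, where $i$ is the $l$-th element of $S$. It fixes the other basis vectors. Finally, multiply $R_k$ on the left by the orthogonal Hadamard matrix $(2^{-m/2}a^S)_{a,S}$, where $a\in\{-1,1\}^m$. This adapts the oracle interrogation of van Dam (1998), and gives
$$\phi_a(x)=2^{-m/2}\mathcal K(a\odot x),\qquad\mathcal K(x)=\binom mk^{-1/2}\sum_{|S|=k}x^S,\qquad Q=2^{-m}\mathbb E\mathcal K^4.$$
The index exceeds $1$ exactly when $r^{4k}\mathbb E\mathcal K^4>1$. Since $\mathbb E\mathcal K^4$ can be nearly $9^k$, the threshold is $r=1/\sqrt3$. This is the constant in the hypercontractive inequality of Bonami (1970).

## 6 Discussion

Under Assumptions 1–3, the marginals of a natural graphical regression are estimable at a polynomial rate however large the network is. That rate can be far slower than the rate for nodewise coefficients. Our lower bounds do not apply when every response is observed and every nodewise regression is sparse. They show that neither condition can simply be dropped.

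Proposition 1 has a consequence outside graphical models. If $A_1(u),\dots,A_k(u)$ are affine contractions, then $I-\frac12\sum_le_{l-1}e_l^\top\otimes A_l(u)$ is $(2,1/2)$-regular. So the functions $a^\top A_1(u)\cdots A_k(u)b$, with unit $a$ and $b$, have entropy $O(64^k\epsilon^{-6}+4^k\epsilon^{-2}\log q)$. These functions include the real amplitudes of $k$-query quantum algorithms, for which the learning bound of Arunachalam et al. (2024) has a power of $1/\epsilon$ that grows with $k$.

Several questions remain open. Above $\kappa_*$, the exponents in Theorem 2 do not match. For polynomial $q$, we know only that the rate $n^{-1/4}$ holds for $\kappa<\kappa_*$ and fails for $\kappa\ge302$, where $0.63\,\vartheta_\kappa>3$. The proofs use independent, balanced binary covariates, and the threshold may depend on that distribution. Finally, the estimator searches a net of exponential size, and we make no claim about efficient computation.

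# Supplemental Materials

## S1 Proofs

We begin with three known results and two elementary lemmas.

**Lemma 1** (Birgé, 2006). *Given laws $Q_1,\dots,Q_m$, there is a rule that selects one of them, $\hat Q$, from $n$ independent observations with any law $Q$, such that*
$$\mathbb E\,\mathsf h^2(Q,\hat Q)\le C\Big\{\min_i\mathsf h^2(Q,Q_i)+\frac{1+\log m}n\Big\}.$$
*Here $\mathsf h$ is the Hellinger distance and $C$ is absolute.*

**Lemma 2** (Maurey; see Pisier, 1981). *The convex hull of $m$ Euclidean vectors of norm at most $R$ has a $\delta$-net of size at most $m^{\lceil R^2/\delta^2\rceil}$.*

**Lemma 3** (Fano; see Yu, 1997). *If $m\ge2$ laws have pairwise Kullback–Leibler divergences at most $\beta$, every test among them has average error probability at least $1-(\beta+\log2)/\log m$.*

**Lemma 4.** *Consider Gaussian laws in dimension at most four with $\|\mu\|_2\le1$ and $\kappa^{-1}I\preceq\Sigma\preceq I$. The squared Hellinger distance and the Kullback–Leibler divergence between two of them are both of order $\|\mu-\mu'\|_2^2+\|\Sigma-\Sigma'\|_F^2$. Also $\|\Sigma-\Sigma'\|_F\asymp\|\Sigma^{-1}-\Sigma'^{-1}\|_F$.*

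*Proof.* The family is smooth and identifiable with nonsingular Fisher information, and the parameter set is compact. The last claim follows from $\Sigma^{-1}-\Sigma'^{-1}=\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}$. □

**Lemma 5.** *Suppose $\|\sum_hz_hL_h\|_{\rm op}\le1$ for all sign vectors $z$. For positive semidefinite $F$ and $G$,*
$$\sum_h\|F^{1/2}L_hG^{1/2}\|_F\le\frac\pi2(\operatorname{tr}F\operatorname{tr}G)^{1/2},$$
$$\sum_h\|F^{1/2}L_hG^{1/2}\|_F^2\le\min\big(\|F\|_{\rm op}\operatorname{tr}G,\ \|G\|_{\rm op}\operatorname{tr}F\big).$$

*Proof.* The hypothesis gives $\sum_h|x^\top L_hy|\le\|x\|_2\|y\|_2$. Take $x=F^{1/2}\xi$ and $y=G^{1/2}\zeta$ with independent standard Gaussian vectors $\xi,\zeta$. For a nonzero matrix $A$ with singular values $s_i$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\xi^\top A\zeta|=\sqrt{\frac2\pi}\,\mathbb E\Big(\sum_is_i^2\zeta_i^2\Big)^{1/2}\ge\sqrt{\frac2\pi}\,\frac{\mathbb E\sum_is_i^2|\zeta_i|}{\|A\|_F}=\frac2\pi\|A\|_F.$$
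The first bound follows. The second sum equals the average over $z$ of $\|F^{1/2}(\sum_hz_hL_h)G^{1/2}\|_F^2$, which gives the second bound. □

### S1.1 Proof of Proposition 1

Constants in this proof depend only on $K$ and $\varrho$. We may assume that $b$ is constant. Indeed,
$$\begin{pmatrix}M(u)&-b(u)\\0&1\end{pmatrix}^{-1}=\begin{pmatrix}M(u)^{-1}&M(u)^{-1}b(u)\\0&1\end{pmatrix},$$
and the matrix being inverted is $((2K+1)/\varrho,\varrho)$-regular.

Fix $\omega>2$ with $(1+\omega)\varrho^2<1$. This is the only use of $\varrho<1/\sqrt3$. The proof has four steps.

#### Step 1

We express the Fourier coefficients of $f=a^\top M^{-1}b$ through products of operators. The recursion is a discrete counterpart of the one for Taylor coefficients of affine parametric equations (Cohen and DeVore, 2015).

Let $\mathcal H$ be the Euclidean space of vector-valued functions on the cube, with $\langle v,w\rangle=\mathbb E\,v(U)^\top w(U)$. For $v=\sum_S\hat v(S)u^S$, define
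$$\partial_Sv=\sum_{S'\supset S}\hat v(S')u^{S'\setminus S},$$
and let $Z_hv$ be $v$ with the sign of $u_h$ reversed. Then $\partial_h(u_hv)=u_h\partial_hv+Z_hv$, and operations in different coordinates commute. Therefore
$$\partial_S(Mv)=M\partial_Sv+\sum_{h\in S}M_hZ_h\partial_{S\setminus h}v. \tag{S1}$$

On $\mathcal H$, set $L_h=-M^{-1}M_hZ_h$, $x=a$ and $y=M^{-1}b$. Let $L_S$ be the sum of $L_{h_1}\cdots L_{h_{|S|}}$ over all orderings of $S$, with $L_\emptyset=I$. The adjoint of $L_h$ is $L_h^*=-M_h^\top Z_hM^{-\top}$. Apply (S1) to the constant functions $M(M^{-1}b)$ and $M^\top(M^{-\top}a)$. Induction on $|S|$ gives
$$L_Sy=\partial_S(M^{-1}b),\qquad L_S^*x=M^\top\partial_S(M^{-\top}a).$$
Since $\hat f(S)=\mathbb E\,\partial_Sf$,
$$\hat f(S)=\langle x,L_Sy\rangle. \tag{S2}$$

Each $Z_h$ multiplies each monomial $u^S$ by a sign. So for a sign vector $z$, the operator $\sum_hz_hM_hZ_h$ is block diagonal in the Fourier basis, with blocks of the form $(M(z')-M(-z'))/2$. Hence $\|\sum_hz_hL_h\|_{\rm op}\le K^2$.

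For $v=M^{-1}b$ or $v=M^{-\top}a$, regularity gives $\sum_{|S|>k}\|\hat v(S)\|_2^2\le K^2\varrho^{2k}$. Consequently
$$\sum_S\omega^{|S|}\|\partial_Sv\|_{\mathcal H}^2=\sum_S(1+\omega)^{|S|}\|\hat v(S)\|_2^2\le C.$$
Define the positive semidefinite operator
$$G=\sum_S\omega^{|S|}\big\{(L_Sy)(L_Sy)^*+(L_S^*x)(L_S^*x)^*\big\}.$$
We have shown that, for a constant $C_0$,
$$\max_z\Big\|\sum_hz_hL_h\Big\|_{\rm op}\le C_0,\qquad\operatorname{tr}G\le C_0. \tag{S3}$$
Call any tuple $(x,y,L_1,\dots,L_q)$ on a Euclidean space that satisfies (S3) a *representation* of the function defined by (S2). It suffices to cover all functions that have a representation.

#### Step 2

We compare two representations on the same space. Suppose $G\preceq F$ and $G'\preceq F$, and let $\Delta_h=L_h-L_h'$. Telescoping each ordered product gives
$$\hat f(S)-\hat f'(S)=\langle L_S^*x,y-y'\rangle+\langle x-x',L_S'y'\rangle+\sum_{S=S_1\sqcup\{h\}\sqcup S_2}\langle L_{S_1}^*x,\Delta_hL_{S_2}'y'\rangle.$$
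The last sum has $|S|2^{|S|-1}$ terms, which is at most $C\omega^{|S|-1}$ because $\omega>2$. By the Cauchy–Schwarz inequality, the sum over $S$ of its square is at most
$$C\sum_h\sum_{S_1,S_2}\omega^{|S_1|+|S_2|}\langle L_{S_1}^*x,\Delta_hL_{S_2}'y'\rangle^2\le C\sum_h\operatorname{tr}(F\Delta_hF\Delta_h^*).$$
The squares of the first two terms sum to at most $\langle y-y',F(y-y')\rangle$ and $\langle x-x',F(x-x')\rangle$. By Parseval's identity,
$$\|f-f'\|^2\le C\Big\{\|F^{1/2}(x-x')\|_2^2+\|F^{1/2}(y-y')\|_2^2+\sum_h\|F^{1/2}\Delta_hF^{1/2}\|_F^2\Big\}. \tag{S4}$$

#### Step 3

We reduce the number of covariates, in the spirit of the junta theorem of Dinur et al. (2007). It is enough to treat $\epsilon^{-2}=2^T$ with $T$ a positive integer.

Let $c_h=\|G^{1/2}L_hG^{1/2}\|_F$. Lemma 5 and (S3) give $\sum_hc_h\le C$. Let $J$ index the $\min(q,2^T)$ largest of these numbers, so that $\sum_{h\notin J}c_h^2\le C^22^{-T}$.

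Replace $L_h$ by zero for $h\notin J$. This replaces $L_S$ by zero unless $S\subset J$, so it can only decrease $G$. It preserves the first bound in (S3) by convexity. By (S4) with $F=G$, it changes $f$ by at most $C\epsilon$.

There are at most $\exp(\epsilon^{-2}\log q)$ choices of $J$. It remains to cover, for a fixed $J$, the functions whose representations vanish outside $J$.

#### Step 4

An orthogonal change of basis does not alter (S2). For each representation, choose a basis in which $G$ is diagonal with decreasing entries, an idea borrowed from model reduction by Gramians (Moore, 1981). Pad with zeros, so that all representations act on $\ell_2$. The trace bound then gives
$$G\preceq C_0\Lambda,\qquad\Lambda=\operatorname{diag}(1,1/2,1/3,\dots).$$
By (S4), it suffices to cover the tuples
$$\big(\Lambda^{1/2}x,\ \Lambda^{1/2}y,\ (\Lambda^{1/2}L_h\Lambda^{1/2})_{h\in J}\big)$$
by $\exp(C2^{3T})$ Euclidean balls of radius $C\epsilon$. We then keep one representation from each ball that contains one.

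We have $\|x\|_2^2+\|y\|_2^2\le C_0$. So the coordinates of $\Lambda^{1/2}x$ and $\Lambda^{1/2}y$ beyond the first $2^T$ have squared norm at most $C_0\epsilon^2$. The remaining coordinates have an $\epsilon$-net of log-size at most $CT2^T$.

For $i,j\ge0$, let $L_h^{ij}$ be the block of $\Lambda^{1/2}L_h\Lambda^{1/2}$ with rows in $[2^i,2^{i+1})$ and columns in $[2^j,2^{j+1})$. The $i$-th diagonal block of $\Lambda$ has trace at most $1$ and norm $2^{-i}$. Lemma 5 gives
$$\sum_h\|L_h^{ij}\|_F\le C,\qquad\sum_h\|L_h^{ij}\|_F^2\le C2^{-\max(i,j)}. \tag{S5}$$

Replace by zero the blocks with $i+j+\max(i,j)>3T$. Such a block has $\max(i,j)=T+l$ for some $l\ge1$, and $\min(i,j)>T-2l$. There are at most $6l$ such blocks for each $l$. By (S5), the squared error is at most $C\sum_l6l\,2^{-T-l}\le C'\epsilon^2$.

Each remaining block has $i+j=2T-l$ for some $0\le l\le2T$, and $T-2l\le i\le T+l$. There are at most $3l+1$ such blocks for each $l$. Cover $(L_h^{ij})_{h\in J}$ with squared accuracy $\delta^2=2^{-T-l/2}$. The total squared error is again at most $C\epsilon^2$.

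To count these covers, let $d=2^{i+j}$. A $1/2$-net of the unit sphere in $\mathbb R^d$ can be chosen with at most $5^d$ points, and its convex hull contains the ball of radius $1/2$. By the first bound in (S5), $(L_h^{ij})_{h\in J}$ therefore lies in the convex hull of at most $2^T5^d$ fixed vectors of norm at most $2C$. Lemma 2 gives a $\delta$-net of log-size at most $C'\delta^{-2}(d+T)$. The total over all blocks is at most
$$C'\sum_{l=0}^{2T}(3l+1)\,2^{T+l/2}\,(2^{2T-l}+T)\le C''2^{3T}=C''\epsilon^{-6}.$$
Rescaling $\epsilon$ by a constant completes the proof. □

### S1.2 Proof of the Upper Bounds in Theorems 1 and 2

Each of the five functions in Section 3 has the form $a^\top\Sigma(u)b(u)$. Here $a$ is a basis vector, and $b(u)$ is a basis vector or $\Gamma u$. We show that these functions have entropy
$$\lesssim\epsilon^{-6\vartheta}+\epsilon^{-2\vartheta}\log q, \tag{S6}$$
with $\vartheta=1$ if $\kappa<\kappa_*$, and with any $\vartheta>\vartheta_\kappa$ otherwise.

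If $\kappa<\kappa_*$, choose $\varrho\in(r,1/\sqrt3)$. By (4), $\Omega$ is $(K,\varrho)$-regular with $K$ depending only on $\kappa$. Proposition 1 gives (S6).

If $\kappa\ge\kappa_*$, let $s=r^\vartheta$, so that $s<1/\sqrt3\le r$. Let $D$ be the least integer with $r^D\le\epsilon$, and let $\mathsf N$ be the nilpotent shift $e_k\mapsto e_{k+1}$ on the span of $e_0,\dots,e_D$. Define
$$M(u)=I-2s\,\mathsf N\otimes A(u)+s^2\,\mathsf N^2\otimes I,\qquad\text{so that}\qquad M(u)^{-1}=\sum_{k=0}^Ds^k\,\mathsf N^k\otimes P_k(A(u)).$$
For fixed $\varrho\in(s,1/\sqrt3)$, this matrix function is $(K,\varrho)$-regular with $K$ independent of $D$. With $c_k=(r/s)^k$,
$$\sum_{k=0}^Dr^ka^\top P_k(A(u))b(u)=(c\otimes a)^\top M(u)^{-1}(e_0\otimes b(u)),\qquad\|c\|_2\lesssim\epsilon^{1-\vartheta}.$$
The terms of (4) with $k>D$ contribute $O(\epsilon\log(e/\epsilon))$. So a rescaled $\epsilon^\vartheta$-net of $\mathcal F(K,\varrho)$ approximates our functions to within $O(\epsilon\log(e/\epsilon))$. Since $\vartheta>\vartheta_\kappa$ was arbitrary, the logarithm can be absorbed, and (S6) follows.

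The set of models in Section 3 thus has log-size bounded as in (S6). Apply Lemma 1 to their laws for $(U,X_O)$, and apply Lemma 4 conditionally on $U$. For each target in (3) and each $\epsilon\le1$,
$$\mathbb E\|\hat f-f\|^2\lesssim\epsilon^2+\frac{\epsilon^{-6\vartheta}+\epsilon^{-2\vartheta}\log q}n.$$
Take $\epsilon^2=n^{-1/(1+3\vartheta)}+(\log q/n)^{1/(1+\vartheta)}$. If this exceeds $1$, the claimed bound is trivial because the targets are bounded. □

### S1.3 Proof of the Lower Bounds in Theorems 1–3

Consider a finite family of layered networks on the same nodes, with $o(n)$ hidden nodes. Call it *$\epsilon$-hard* if every randomized estimator based on $n$ copies of $(U,X_1,\dots,X_4)$ satisfies
$$\mathbb E\min\big(1,\|\hat f-f\|^2/\epsilon^2\big)\ge3/16 \tag{S7}$$
when the network is drawn uniformly from the family. Steps 1–3 produce hard families. Step 4 shows that they remain hard, after a modification, when all responses are observed.

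#### Step 1

We relate both the target and the likelihood to the matrix $g$ of Section 5.1. By (5) and Lemma 4, the divergence between the visible samples of two networks satisfies
$$\mathrm{KL}\lesssim n\,\mathbb E\|g-g'\|_F^2. \tag{S8}$$

By (6), $f$ equals $g_0/\mathcal D(g)$ up to a constant factor $c_t>0$ and a sign common to all networks. Here $\mathcal D(g)$ is one of the two determinants in (6). Since $\|g\|_{\rm op}\le\bar\kappa$, for small $t$ we have $1/2\le\mathcal D\le2$ and $|\mathcal D(g)-\mathcal D(g')|\le Ct^2\|g-g'\|_F$, with $C$ independent of $t$. Thus, at every $u$,
$$c_t^{-1}|f-f'|\ge\tfrac12|g_0-g_0'|-4Ct^2|g_0|\,\|g-g'\|_F. \tag{S9}$$

#### Step 2

We show that the admissible networks (7) are $\epsilon$-hard with $\epsilon^2\asymp n^{-1/4}$. Let $\alpha,\alpha'$ be admissible arrays at Hamming distance $d_H$. Put $\Delta=V_1-V_1'$ and
$$\delta^2=\frac{\mathbb E\|\Delta\|_F^2}{m^2}=\frac{t^2d_H}{16m^4}.$$
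Write $E=W_{H,H}-W_{H,H}'$, so that $\|E\|_F=\sqrt2\|\Delta\|_F$ and $G-G'=GEG'$. Since $t\le1/8$,
$$\|G-G'-E\|_F\le\{(1-t)^{-2}-1\}\sqrt2\,\|\Delta\|_F\le\tfrac12\|\Delta\|_F.$$
Hence $\|G-G'\|_F\le2\|\Delta\|_F$, and the $(H_1,H_0)$ block of $G-G'$ has Frobenius norm at least $\|\Delta\|_F/2$. The matrices $G$ and $G'$ depend only on $y$. Averaging over $x$ and $z$ gives
$$\delta/2\le\|g_0-g_0'\|\le2\delta.$$

Next, $\mathbb E_zg_0^2\le2/m$. The difference $g_1-g_1'$ does not depend on $z$, and $\mathbb E_x(g_1-g_1')^2\le\|G-G'\|_F^2/m$. So $\mathbb E\,g_0^2(g_1-g_1')^2\le8\delta^2$. The same bound holds with $g_2$ in place of $g_1$ by symmetry, and with $g_0$ in its place because $g_0^2\le2$. Therefore $\mathbb E\,g_0^2\|g-g'\|_F^2\le32\delta^2$. For a small enough constant $t$, (S9) gives
$$\|f-f'\|^2\gtrsim d_H/m^4. \tag{S10}$$

If $d_H=1$, then $G-G'$ has rank at most two. For a symmetric matrix $F$ of rank at most two,
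$$\mathbb E(x^\top Fx)^2\le(\operatorname{tr}F)^2+2\|F\|_F^2\le4\|F\|_F^2.$$
Applying this to the diagonal blocks of $G-G'$ gives $\mathbb E\|g-g'\|_F^2\lesssim m^{-4}$. Choose $m=\lceil C_1n^{1/4}\rceil$ with $C_1$ large. By (S8) and Pinsker's inequality, the visible samples of neighboring admissible arrays are within total variation $1/2$.

We finish by Assouad's argument (Yu, 1997). Let $\hat\alpha$ be an admissible array whose target is closest to $\hat f$. By (S10), $\|\hat f-f\|^2\gtrsim d_H(\hat\alpha,\alpha)/m^4$. Fix one of the $m^3$ entries, and pair the arrays that differ only there. At least $3/4$ of these pairs have both members admissible. For each such pair, the two probabilities that $\hat\alpha$ errs at this entry sum to at least $1/2$. So the average of $d_H(\hat\alpha,\alpha)/m^3$ over admissible $\alpha$ has expectation at least $3/16$. This ratio is at most $1$, so (S7) holds with $\epsilon^2\asymp1/m$.

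#### Step 3

We show that a selector of index $\vartheta$ yields an $\epsilon$-hard family with $\epsilon^2\asymp(\log q/n)^{1/(1+\vartheta)}$. Constants may depend on the selector.

For a small constant $\eta\in(0,1)$, let $T$ be the least positive integer with $n\lambda^T\le\eta\,d^T\log q$. This inequality fails at $T=0$ because $\log q\le n$. Since $d=\lambda^{-\vartheta}$,
$$\lambda^T\asymp(\log q/n)^{1/(1+\vartheta)},\qquad D=d^T\lesssim n^{\vartheta/(1+\vartheta)},\qquad T\lesssim\log n.$$
The network has $(2kT+2)D=o(n)$ hidden nodes.

Choose $D$ disjoint blocks of $b=\lfloor q/(2D)\rfloor$ covariates, avoiding $u_q$ and the $mT$ covariates of $\Phi$. Since $q\ge n$, we have $\log b\ge\log q/(2+2\vartheta)$ for large $n$. Let $\sigma(a)$ range over the $a$-th block. By (8),
$$\|g_0-g_0'\|^2=2\gamma_L^2Q^T\,\frac{d_H(\sigma,\sigma')}D\asymp\lambda^T\,\frac{d_H(\sigma,\sigma')}D.$$
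The diagonal of $g$ does not depend on $\sigma$. So for small $t$, (S9) gives $\|f-f'\|\gtrsim\|g_0-g_0'\|$.

A Hamming ball of radius $D/2$ contains at most $2^Db^{D/2}$ choices of $\sigma$. Greedy selection therefore gives a set $\mathcal C$ with pairwise distances at least $D/2$ and $\log|\mathcal C|\ge(D/4)\log b$, once $b\ge16$. Its targets have pairwise squared distances $\gtrsim\lambda^T$. By (S8), its pairwise divergences are at most $C\eta D\log q$, with $C$ independent of $\eta$. For small $\eta$, this is at most $\frac14\log|\mathcal C|$.

By Lemma 3, choosing the target nearest to $\hat f$ fails with average probability at least $1/2$. This proves (S7) with $\epsilon^2\asymp\lambda^T$.

#### Step 4

We show that an $\epsilon$-hard family implies $\mathcal R_{\rm all}\gtrsim\epsilon^2$ when $p\ge n^4$. Let $w=o(n)$ be its number of hidden nodes and put $\ell=n^3$.

For each hidden node $a$, draw $v_a$ uniformly from $\{\pm\ell^{-1/2}\}^\ell$, independently. Let $E:\mathbb R^{4+w}\to\mathbb R^{4+w\ell}$ be the isometry that fixes the visible coordinates and sends $e_a$ to $v_a$, placed in its own block. Define
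$$\tilde\Omega(u)=E\,\Omega(u)E^\top+\kappa(I-EE^\top),\qquad\tilde\Gamma=E\Gamma.$$
This model satisfies Assumptions 1–3, and $EB_hE^\top$ has zero diagonal for $h\ge1$. The law of the visible nodes is unchanged, as are the nodewise regressions of nodes 1 and 2. The model has $4+w\ell\le n^4$ nodes, and we add isolated nodes to reach $p$.

Its responses can be generated as
$$\tilde X=EY+\kappa^{-1/2}Z,\qquad Y\mid U\sim N\big(\mu(U),\Sigma(U)-\kappa^{-1}I\big),$$
with $Z$ an independent standard Gaussian vector. Condition on the original network and on all $n$ copies of $U$, $Y$ and the visible responses, but not on the $v_a$. Let $y_a\in\mathbb R^n$ collect the copies of $Y_a$. The $w\ell$ hidden columns of the data are then independent, and each column in block $a$ has law
$$\tfrac12N(y_a/\sqrt\ell,\ \kappa^{-1}I_n)+\tfrac12N(-y_a/\sqrt\ell,\ \kappa^{-1}I_n).$$
Its Kullback–Leibler divergence from $N(0,\kappa^{-1}I_n)$ is at most
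$$\log(1+\chi^2)=\log\cosh\big(\kappa\|y_a\|_2^2/\ell\big)\le\frac{\kappa^2\|y_a\|_2^4}{2\ell^2}.$$
Given $U$, the variable $Y_a$ has absolute mean and variance at most one, so $\mathbb E\|y_a\|_2^4\le10n^2$. The expected total divergence is therefore at most $5\kappa^2wn^2/\ell=o(1)$.

Replacing all hidden columns by independent $N(0,\kappa^{-1}I_n)$ noise thus changes the law of the data by $o(1)$ in total variation. After this replacement, any estimator is a randomized function of the covariates and visible responses. The loss in (S7) is bounded by $1$, so its expectation before the replacement is at least $3/16-o(1)$. Hence $\mathcal R_{\rm all}\ge\epsilon^2/8$ for large $n$.

#### Final step

The lower bound in Theorem 1 follows from Step 4, applied to the family of Step 2 and to the family of Step 3 with the constant selector.

For Theorem 3, use Step 3 with the switch selector and omit Step 4. Each row and column of each $V_l$ has at most two nonzero entries, each with at most two nonzero coefficients. Also $\xi$ and $\zeta$ are basis vectors. So every node has at most eight nonzero off-diagonal coefficients.

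For Theorem 2(b), we use two Krawtchouk selectors. The moment $\mathbb E\mathcal K^4$ is $\binom mk^{-2}$ times the number of quadruples $(S_1,\dots,S_4)$ of $k$-sets in which every element occurs an even number of times.

First let $k=3j$. Choose six disjoint $j$-sets, one for each pair in $\{1,2,3,4\}$, and let $S_i$ be the union of the three whose pair contains $i$. Different choices give different quadruples. Therefore
$$\mathbb E\mathcal K^4\ge\binom m{3j}^{-2}\frac{m!}{(m-6j)!\,(j!)^6}\ \xrightarrow[m\to\infty]{}\ \Big\{\frac{(3j)!}{(j!)^3}\Big\}^2\ge\frac{9^k}{(k+1)^4}.$$
If $\kappa>\kappa_*$, then $9r^4>1$. Taking $k$ large and then $m$ large gives $r^{4k}\mathbb E\mathcal K^4>1$, so the index exceeds $1$.

Second, let $m=2k$. The point $x=(1,\dots,1)$ alone gives $Q\ge2^{-2m}\binom mk^2\ge(2k+1)^{-2}$. The index is then at least
$$\frac{2k\log2}{4k\log(1/r)+2\log(2k+1)}\ \xrightarrow[k\to\infty]{}\ \frac{\log2}{\log3}\,\vartheta_\kappa>0.63\,\vartheta_\kappa.$$
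Both selectors can be fixed in terms of $\kappa$ alone. Apply Steps 3 and 4 to the one with the larger index. □

### S1.4 Proof of Corollary 1

We have $\log(1/r)=2\operatorname{artanh}(\kappa^{-1/2})$, and $x\le\operatorname{artanh}x\le x/(1-x^2)$ for $0\le x<1$. For $\kappa>\kappa_*$, this gives
$$0.25\sqrt\kappa\le\vartheta_\kappa\le0.275\sqrt\kappa.$$
Hence $1+3\vartheta_\kappa<4\vartheta_\kappa\le1.1\sqrt\kappa<\sqrt\kappa/0.9$ and $0.63\,\vartheta_\kappa>\sqrt\kappa/7$. When $\log q=O(\log n)$, the first term in Theorem 2(a) dominates. Both bounds now follow from Theorem 2. □
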